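\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\tdb}{\hat\tau_{\mathrm{db}}}
\newcommand{\nop}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\dto}{\stackrel{\mathrm{d}}{\to}}

\title{A short proof of asymptotic normality for debiased regression adjustment in completely randomized experiments}
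\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a completely randomized experiment, adjusting for many covariates can create a bias larger than the standard error. Lu, Yang and Wang corrected this bias. They showed that, with treatment assignment as the only source of randomness, the corrected estimator is asymptotically normal even when the number of covariates $p$ is proportional to the sample size $n$. Their argument rests on a combinatorial second-order coupling, fourth cumulant estimates and limit theorems for homogeneous sums. In this paper, we give a short, self-contained proof of their theorem with no added assumption. Up to a negligible error, the estimator is a quadratic polynomial in the assignments whose matrix has vanishing operator norm. Doob's inequality lets us replace the assignments by independent ones, and flipping one or two of these gives a differential equation for the characteristic function. The only moments we compute are means and variances.
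\end{abstract}

\section{Introduction}\label{sec:intro}

The idea that random assignment can by itself justify a statistical conclusion goes back to \citet{fisher}. In the resulting randomization-based theory, outcomes and covariates are fixed numbers. The large-sample behavior of an estimator is then a question about a uniformly chosen subset of the experimental units.

Regression adjustment uses the covariates to make such estimators more precise. \citet{lin} established its efficiency gain for a fixed number $p$ of covariates, and \citet{lei} and \citet{chang} studied bias corrections that allow $p$ to grow more slowly than the sample size $n$. \citet{lyw} reached the moderately high-dimensional regime, in which $p$ may be proportional to $n$. Their main result, Theorem~2 of that paper, is a central limit theorem (CLT) for a debiased estimator. It needs no outcome model, no sparsity and no condition on the leverage scores. The difficulty is that a quadratic form in the dependent assignments contributes to the limit at the same order as the usual linear term.

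In this paper, we prove that theorem by an elementary argument. Besides the Chebyshev and Slutsky lemmas, we use only Doob's maximal inequality and L\'evy's continuity theorem. We invoke no lemma of \citet{lyw} and no existing CLT. Their Theorem~1, which concerns $p=o(n)$, follows as a corollary.

We use the following notation. For a vector $x$, $\|x\|$ and $\|x\|_\infty$ are the Euclidean and maximum norms, $\bar x$ is the average entry, and $\diag\{x\}$ is the diagonal matrix with diagonal $x$. For a square matrix $A$, $\nop{A}$ and $\nF{A}$ are the operator and Frobenius norms, and $\diag\{A\}$ is its diagonal part. The all-ones vector is $\one$, indicators are written $\ind\{\cdot\}$, and $\ii=\sqrt{-1}$. All quantities may depend on $n$, and limits are taken as $n\to\infty$.

\subsection{Framework, related work and overview of the proof}

Unit $i\in\{1,\ldots,n\}$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and fixed covariates $X_i\in\mathbb R^p$. The assignment $Z\in\{0,1\}^n$ is uniform over the vectors with $n_1$ ones, and we observe $Y_i=Y_i(Z_i)$. Put $n_0=n-n_1$ and $r_z=n_z/n$. The target is $\bar\tau=\bar Y(1)-\bar Y(0)$. The centered assignment $\xi:=Z-r_1\one$ has exchangeable coordinates of variance $r_1r_0$ that sum to zero. Hence, for every fixed $c\in\mathbb R^n$,
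\begin{equation}\label{eq:var}
\E(c^\top\xi)^2=\frac{n}{n-1}\,r_1r_0\,\|c-\bar c\one\|^2\le\|c\|^2 .
\end{equation}

As in \citet{lyw}, we suppose that $p<n$ and that $S_X^2:=(n-1)^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^\top$ has an inverse $S_X^{-2}$. The hat matrix and its off-diagonal part are given by
\[
H_{ij}:=(n-1)^{-1}(X_i-\bar X)^\top S_X^{-2}(X_j-\bar X),\qquad G:=H-\diag\{H\}.
\]
The matrix $H$ is an orthogonal projection of rank $p$ with $H\one=0$. Both $H$ and $\diag\{H\}$ lie between $0$ and $I$ in the positive semidefinite order, so $\nop{G}\le1$.

The closest earlier work is the proof of \citet{lyw}, which is the only one we know under their assumptions. We keep its three stages and change how each is carried out.

The first stage expands the estimator. \citet{lyw} expand the adjusted estimator and its bias correction separately. We combine the two before expanding, because the correction simply replaces $H$ by $G$. This reading of the estimator as a diagonal-free statistic is due to \citet{zhao}.

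The second stage passes to independent assignments through the coupling of \citet{hajek}. For the quadratic term, \citet{lyw} compute the mean squared coupling error by sorting sums over two, three and four indices. We instead view both designs as values of one martingale at two nearby times, so that a maximal inequality compares them. The martingale is borrowed from \citet{janson}, who used it to relate the random graphs $G(n,p)$ and $G(n,m)$.

The third stage is a CLT for independent assignments. \citet{lyw} bound fourth cumulants and apply the theorems of \citet{dejong90} and \citet{koike}. They then pass from the joint law of the linear and quadratic terms to the law of their sum, with a separate case for a small component variance. We treat the sum directly, through a differential equation for its characteristic function. This method goes back to \citet{stein} and \citet{tikhomirov}, and the discrete integration by parts that we use is standard \citep[see, e.g.,][]{npr}. No cumulants and no case distinction are needed.

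Section~\ref{sec:est} defines the estimator and states its expansion. Section~\ref{sec:clt} states the limit theorems, and Section~\ref{sec:con} concludes. Complete proofs follow the references.

\section{The debiased estimator as a quadratic polynomial}\label{sec:est}

Let $\bar X_z$ and $\bar Y_z$ be the sample means in arm $z$. The estimator of \citet{lyw} is $\tdb:=\hat\mu_1-\hat\mu_0$, where
\begin{align}
\hat\mu_z&:=\bar Y_z-\hat\beta_z^\top(\bar X_z-\bar X)+\frac{1-r_z}{nr_z^2}\sum_{i:Z_i=z}H_{ii}(Y_i-\bar Y_z),\label{eq:mu}\\
\hat\beta_z&:=S_X^{-2}\,\frac1{n_z-1}\sum_{i:Z_i=z}(X_i-\bar X_z)(Y_i-\bar Y_z).\notag
\end{align}
The last term of \eqref{eq:mu} is the bias correction. For $z=0,1$, define the vectors
\[
y(z):=Y(z)-\bar Y(z)\one,\qquad e(z):=(I-H)y(z),\qquad
s(z):=\Big(I-\frac{\one\one^\top}{n}\Big)\diag\{H\}\,y(z),
\]
and put
\[
b(z):=e(z)+s(z),\qquad w:=r_1^{-2}y(1)-r_0^{-2}y(0).
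\]
All of these are orthogonal to $\one$. The following conditions are Assumptions 1--3 of \citet{lyw} in our notation.

\begin{assumption}\label{a1}
The proportion $r_1$ converges to a number strictly between $0$ and $1$.
\end{assumption}
\begin{assumption}\label{a2}
$\|y(z)\|=O(\sqrt n)$ in both arms.
\end{assumption}
\begin{assumption}\label{a3}
$\|y(z)\|_\infty+\|e(z)\|_\infty=o(\sqrt n)$ in both arms.
\end{assumption}

The first two assumptions suffice for the expansion. Its leading terms are those found by \citet{lyw}.

\begin{proposition}\label{prop:dec}
Under Assumptions \ref{a1} and \ref{a2},
\[
\sqrt n(\tdb-\bar\tau)=a^\top\xi+\tfrac12\,\xi^\top B\xi+\Op(n^{-1/2}),
\]
where
\begin{equation}\label{eq:aB}
a=\frac1{\sqrt n}\Big(\frac{b(1)}{r_1}+\frac{b(0)}{r_0}\Big),\qquad
B=-\frac{G\diag\{w\}+\diag\{w\}G}{\sqrt n}.
\end{equation}
\end{proposition}

Since $\nop G\le1$, the matrix in \eqref{eq:aB} satisfies
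\begin{equation}\label{eq:Bnorm}
\nF B\le 2\|w\|/\sqrt n,\qquad \nop B\le2\|w\|_\infty/\sqrt n .
\end{equation}
Neither bound involves $p$, which explains why no growth condition on $p$ will appear. Bounds of this kind were used for concentration inequalities by \citet{lei} and \citet{zou}.

\section{Asymptotic normality with moderately high-dimensional covariates}\label{sec:clt}

In this section, we first give a CLT for general polynomials of the above form and then apply it to $\tdb$. Consider any deterministic vectors $a\in\mathbb R^n$ and real symmetric $n\times n$ matrices $B$ such that
\begin{equation}\label{eq:C}
a^\top\one=0,\qquad \diag\{B\}=0,\qquad \|a\|+\nF B=O(1),\qquad
\delta:=\|a\|_\infty+\nop B\to0 .
\end{equation}
Define
\[
F(x):=a^\top x+\tfrac12\,x^\top Bx,\qquad
\sigma^2:=r_1r_0\|a\|^2+\tfrac12(r_1r_0)^2\nF B^2 .
\]

\begin{proposition}\label{prop:clt}
If Assumption \ref{a1} and \eqref{eq:C} hold and $\liminf\sigma^2>0$, then $F(\xi)/\sigma\dto\mathcal N(0,1)$.
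\end{proposition}

For independent variables, results of this type are well known. See \citet{dejong87} and \citet{chatterjee} for quadratic forms, and \citet{kp} and \citet{kss} for linear-quadratic forms. Recently, \citet[Lemma~S14]{tian} treated linear-bilinear sums by Gaussian replacement, in a study of two-sided experiments. We claim no novelty for the independent case as a statement. We prove it directly, so that no part of the work is left to a citation.

The variance in the theorem of \citet{lyw} is $\sigma_\hd^2:=\sigma_{\hd,l}^2+\sigma_{\hd,q}^2$, where
\[
\sigma_{\hd,l}^2:=\frac{r_1^{-1}\|b(1)\|^2+r_0^{-1}\|b(0)\|^2-\|b(1)-b(0)\|^2}{n-1},\qquad
\sigma_{\hd,q}^2:=\frac{(r_1r_0)^2\,w^\top Qw}{n-1},
\]
with $Q_{ii}:=H_{ii}-H_{ii}^2$ and $Q_{ij}:=H_{ij}^2$ for $i\ne j$.

\begin{assumption}\label{a4}
$\liminf\sigma_\hd^2>0$.
\end{assumption}

Their Assumption~6 asks that $\liminf\sigma^2_{\hd,l}>0$ or $\liminf\sigma^2_{\hd,q}>0$. Both components are nonnegative, by \eqref{eq:varl} and \eqref{eq:varq} below, so it implies Assumption~\ref{a4}. The next theorem therefore contains their Theorem~2.

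\begin{theorem}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a4},
\[
\sqrt n(\tdb-\bar\tau)/\sigma_\hd\dto\mathcal N(0,1).
\]
\end{theorem}

Let $\sigma_\adj^2$ be defined like $\sigma_{\hd,l}^2$, with $e(z)$ in place of $b(z)$. This is the variance familiar from the case of fixed $p$. We also recover Theorem~1 of \citet{lyw}.

\begin{corollary}\label{cor}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\liminf\sigma_\adj^2>0$. Suppose that, for $z=0,1$, the $p$ largest of the numbers $y_i(z)^2$ have sum $o(n)$. Then $\sqrt n(\tdb-\bar\tau)/\sigma_\adj\dto\mathcal N(0,1)$.
\end{corollary}

\section{Conclusion}\label{sec:con}

The quadratic part of the debiased estimator can have a substantial variance, but its operator norm vanishes. This fact controls both the change of design and the normal approximation, and it leads to a proof based on variance calculations alone. We have not revisited the variance estimators or the efficiency comparisons of \citet{lyw}. Since Proposition~\ref{prop:clt} makes no reference to a projection matrix, it may also be useful for other linear smoothers, such as ridge regression.

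\appendix
\bigskip
\begin{center}\large\bfseries Supplement: proofs\end{center}

Appendix~\ref{app:coup} compares complete randomization with independent assignment. Appendix~\ref{app:dec} proves Proposition~\ref{prop:dec}. Appendix~\ref{app:clt} proves Proposition~\ref{prop:clt}, Theorem~\ref{thm:main} and Corollary~\ref{cor}.

We use Doob's inequality \citep[Theorem~II.1.7]{ry} in the following form. If $M$ is a right-continuous, square-integrable martingale on $[u_-,u_+]$, then
\begin{equation}\label{eq:doob}
\E\sup_{u_-\le u\le u_+}\{M(u)-M(u_-)\}^2\le4\{\E M(u_+)^2-\E M(u_-)^2\}.
\end{equation}

\section{H\'ajek's coupling through a martingale}\label{app:coup}

Let $U_1,\ldots,U_n$ be independent and uniform on $(0,1)$, and let $\theta$ be the $n_1$-th smallest of them. By symmetry, we may realize the completely randomized assignment as $Z_i=\ind\{U_i\le\theta\}$. The variables $T_i:=\ind\{U_i\le r_1\}$ are independent Bernoulli$(r_1)$. Put $\eta:=T-r_1\one$.

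\begin{lemma}\label{lem:coup}
Under Assumption \ref{a1} and \eqref{eq:C}, $F(\xi)=F(\eta)+\op(1)$ and $F(\xi)=\Op(1)$.
\end{lemma}

\begin{proof}
For $0\le u<1$, define
\[
\eta_i(u):=r_0\,\frac{\ind\{U_i\le u\}-u}{1-u}=r_0\Big(1-\frac{\ind\{U_i>u\}}{1-u}\Big),
\]
so that $\eta(r_1)=\eta$. For $u\le u'<1$, we have $\Prob(U_i>u'\mid U_i>u)=(1-u')/(1-u)$. The $\eta_i(\cdot)$ are therefore independent right-continuous martingales, with mean zero and variance $\nu(u):=r_0^2u/(1-u)$. By independence, they and the products $\eta_i(\cdot)\eta_j(\cdot)$, $i\ne j$, are martingales in their joint filtration.

Let $M(u)$ be either $a^\top\eta(u)$ or $\eta(u)^\top B\eta(u)$. As $B$ has zero diagonal, $M$ is a martingale, and $\E M(u)^2$ equals $\nu(u)\|a\|^2$ or $2\nu(u)^2\nF B^2$, respectively. In particular, $M(r_1)=\Op(1)$, and so $F(\eta)=\Op(1)$.

Take $u_\pm:=r_1\pm n^{-1/4}$. By Assumption~\ref{a1}, $\nu$ and $\nu'$ are uniformly bounded on $[u_-,u_+]$ for large $n$, so the right side of \eqref{eq:doob} is $O(n^{-1/4})$. The order statistic $\theta$ has the Beta$(n_1,n_0+1)$ law, with mean $n_1/(n+1)$ and variance at most $1/n$. Thus $d:=\theta-r_1=\Op(n^{-1/2})$, and $\theta\in[u_-,u_+]$ with probability tending to one. It follows that
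\begin{equation}\label{eq:close}
M(\theta)=M(r_1)+\op(1).
\end{equation}

Finally, $\xi-d\one=\lambda\,\eta(\theta)$, where $\lambda:=(1-\theta)/r_0=1+\op(1)$. Using $a^\top\one=0$, we get
\[
a^\top\xi=\lambda\,a^\top\eta(\theta),\qquad
\xi^\top B\xi=\lambda^2\,\eta(\theta)^\top B\eta(\theta)+2d\,\one^\top B\xi-d^2\,\one^\top B\one .
\]
Here $|\one^\top B\one|\le n\delta$, and $\E(\one^\top B\xi)^2\le\|B\one\|^2\le n\delta^2$ by \eqref{eq:var}. The two terms containing $d$ are thus $\op(1)$, and \eqref{eq:close} gives $F(\xi)=F(\eta)+\op(1)$.
\end{proof}

\section{Decomposition of $\tdb$}\label{app:dec}

\begin{proof}[Proof of Proposition \ref{prop:dec}]
Consider the treated arm. Write $y:=y(1)$, and let
\[
m:=\bar Y_1-\bar Y(1)=\frac{\xi^\top y}{nr_1},\qquad \rho_i:=Z_i(Y_i-\bar Y_1)=Z_i(y_i-m).
\]
Then $\one^\top\rho=0$ and $\|\rho\|\le\|y\|$. Since $\bar X_1-\bar X=n_1^{-1}\sum_i\xi_i(X_i-\bar X)$ and $\hat\beta_1=(n_1-1)^{-1}S_X^{-2}\sum_j(X_j-\bar X)\rho_j$, we have
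\[
\hat\beta_1^\top(\bar X_1-\bar X)=\frac{n-1}{n_1(n_1-1)}\,\xi^\top H\rho=\frac{\xi^\top H\rho}{nr_1^2}+O(n^{-1}).
\]
The last step holds because the two coefficients differ by $O(n^{-2})$, while $|\xi^\top H\rho|\le\sqrt n\,\|y\|=O(n)$.

Since $\xi_i=r_0$ whenever $\rho_i\neq0$, the bias correction in \eqref{eq:mu} equals $\xi^\top\diag\{H\}\rho/(nr_1^2)$. It therefore cancels the diagonal of $H$. Substituting $\rho=r_1y+\diag\{y\}\xi-mZ$, we obtain
\begin{align*}
\hat\mu_1-\bar Y(1)&=m-\frac{\xi^\top G\rho}{nr_1^2}+O(n^{-1})\\
&=\frac{\xi^\top(I-G)y}{nr_1}-\frac{\xi^\top G\diag\{y\}\xi}{nr_1^2}+\frac{m\,\xi^\top GZ}{nr_1^2}+O(n^{-1}).
\end{align*}

In the first term, $(I-G)y=e(1)+\diag\{H\}y$ differs from $b(1)$ by a multiple of $\one$, and $\xi^\top\one=0$. In the third term, $\xi^\top GZ=\xi^\top G\xi+r_1\xi^\top G\one$. By \eqref{eq:var}, $m=\Op(n^{-1/2})$ and $\xi^\top G\one=\Op(\sqrt n)$. The pair $(0,G/\sqrt n)$ satisfies \eqref{eq:C} because $\nop G\le1$, so Lemma~\ref{lem:coup} gives $\xi^\top G\xi=\Op(\sqrt n)$. The third term is thus $\Op(n^{-1})$, and
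\[
\hat\mu_1-\bar Y(1)=\frac{\xi^\top b(1)}{nr_1}-\frac{\xi^\top G\diag\{y(1)\}\xi}{nr_1^2}+\Op(n^{-1}).
\]
Exchanging the labels of the arms replaces $\xi$ by $-\xi$, which gives
\[
\hat\mu_0-\bar Y(0)=-\frac{\xi^\top b(0)}{nr_0}-\frac{\xi^\top G\diag\{y(0)\}\xi}{nr_0^2}+\Op(n^{-1}).
\]
Subtracting and multiplying by $\sqrt n$ proves the proposition.
\end{proof}

\section{The CLT for linear-quadratic forms and its application to $\tdb$}\label{app:clt}

\begin{lemma}\label{lem:cf}
Under \eqref{eq:C}, uniformly for $t$ in any bounded interval,
\[
\varphi(t):=\E\exp\{\ii tF(\eta)\}=\exp(-\sigma^2t^2/2)+O(\delta).
\]
\end{lemma}

\begin{proof}
Put $v:=r_1r_0$, $f:=\exp\{\ii tF(\eta)\}$ and $g:=a+B\eta$. We have $\E g_j^2=a_j^2+v\sum_kB_{jk}^2$, and every row of $B$ has norm at most $\nop B$. Hence
\begin{equation}\label{eq:g}
\E\|g\|^2=O(1),\qquad \E|g_j|\le\delta,\qquad |B_{jk}|\le\delta .
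\end{equation}

For a function $h$ of $T$, let $\Delta_jh:=h|_{T_j=1}-h|_{T_j=0}$. Averaging over $T_j$ shows that $\E(\eta_jh)=v\,\E\Delta_jh$. Applying this once to each linear term of $F$ and twice to each quadratic term gives
\begin{equation}\label{eq:ibp}
\varphi'(t)=\ii\,\E\{F(\eta)f\}=\ii v\sum_ja_j\,\E\Delta_jf+\frac{\ii v^2}2\sum_{j\ne k}B_{jk}\,\E\Delta_j\Delta_kf .
\end{equation}

These differences can be written exactly. Let
\[
\epsilon_j:=1-2T_j,\qquad \omega_j:=\exp(\ii t\epsilon_jg_j),\qquad \omega_{jk}:=\exp(\ii t\epsilon_j\epsilon_kB_{jk}).
\]
Flipping $T_j$ adds $\epsilon_j$ to $\eta_j$, and so multiplies $f$ by $\omega_j$, because $B_{jj}=0$. For $j\neq k$, flipping both $T_j$ and $T_k$ multiplies $f$ by $\omega_j\omega_k\omega_{jk}$. With $q_j:=\epsilon_j(\omega_j-1)$ and $R_{jk}:=\epsilon_j\epsilon_k\,\omega_j\omega_k(\omega_{jk}-1)$, it follows that
\begin{equation}\label{eq:diff}
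\Delta_jf=fq_j,\qquad
\Delta_j\Delta_kf=f\epsilon_j\epsilon_k(\omega_j\omega_k\omega_{jk}-\omega_j-\omega_k+1)=f\,(q_jq_k+R_{jk}).
\end{equation}

For real $x$, we have $|\exp(\ii x)-1|\le|x|$ and $|\exp(\ii x)-1-\ii x|\le x^2$. Therefore
\[
|q_j|\le|tg_j|,\qquad |q_j-\ii tg_j|\le t^2g_j^2,\qquad
|R_{jk}-\ii tB_{jk}|\le t^2|B_{jk}|\,(|g_j|+|g_k|+|B_{jk}|).
\]
Also, $a^\top g=\|a\|^2+a^\top B\eta$ and $\E|a^\top B\eta|\le\|Ba\|\le\delta\|a\|$. Together with \eqref{eq:g}, these bounds give
\begin{align*}
\E\big|a^\top q-\ii t\|a\|^2\big|&\le|t|\,\delta\|a\|+t^2\delta\,\E\|g\|^2=O(\delta),\\
\E\big|q^\top Bq\big|&\le\nop B\,\E\|q\|^2\le t^2\delta\,\E\|g\|^2=O(\delta),\\
\E\Big|\sum_{j\ne k}B_{jk}R_{jk}-\ii t\nF B^2\Big|&\le3t^2\delta\,\nF B^2=O(\delta).
\end{align*}

Now insert \eqref{eq:diff} into \eqref{eq:ibp}. Since $|f|=1$, the three estimates yield
\[
\varphi'(t)=-t\big(v\|a\|^2+\tfrac12v^2\nF B^2\big)\varphi(t)+O(\delta)=-\sigma^2t\,\varphi(t)+O(\delta),
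\]
uniformly on bounded intervals. As $\sigma=O(1)$, the function $\exp(\sigma^2t^2/2)\varphi(t)$ has derivative $O(\delta)$ on such intervals. It equals $1$ at $t=0$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
For fixed $t$, the sequence $t/\sigma$ is eventually bounded, so Lemma~\ref{lem:cf} gives $\varphi(t/\sigma)\to\exp(-t^2/2)$. By L\'evy's continuity theorem, $F(\eta)/\sigma\dto\mathcal N(0,1)$. By Lemma~\ref{lem:coup}, $F(\xi)/\sigma$ has the same limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $a$ and $B$ from \eqref{eq:aB}. Then $a^\top\one=0$, and $B$ is symmetric with zero diagonal. Since $0\le H_{ii}\le1$ and orthogonal projections do not increase length,
\[
\|b(z)\|\le2\|y(z)\|,\qquad \|b(z)\|_\infty\le\|e(z)\|_\infty+2\|y(z)\|_\infty .
\]
These bounds, \eqref{eq:Bnorm} and Assumptions \ref{a1}--\ref{a3} give \eqref{eq:C}.

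It remains to identify the variance. Using $r_0/r_1=r_1^{-1}-1$ and $r_1/r_0=r_0^{-1}-1$, we find
\begin{equation}\label{eq:varl}
n\,r_1r_0\|a\|^2=\frac{r_0}{r_1}\|b(1)\|^2+\frac{r_1}{r_0}\|b(0)\|^2+2\,b(1)^\top b(0)=(n-1)\sigma_{\hd,l}^2 .
\end{equation}
From $H^2=H$ we get $\sum_{j:j\ne i}H_{ij}^2=Q_{ii}$, and so
\begin{equation}\label{eq:varq}
\frac n2\nF B^2=\frac12\sum_{i\ne j}H_{ij}^2(w_i+w_j)^2=\sum_iQ_{ii}w_i^2+\sum_{i\ne j}Q_{ij}w_iw_j=w^\top Qw .
\end{equation}
Thus $\sigma^2=(1-n^{-1})\sigma_\hd^2$. Under Assumption~\ref{a4}, the theorem follows from Propositions \ref{prop:dec} and~\ref{prop:clt}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The weights $H_{ii}$ lie in $[0,1]$ and sum to $p$. Hence $\sum_iH_{ii}y_i(z)^2$ is at most the sum of the $p$ largest $y_i(z)^2$, which is $o(n)$. By the definition of $s(z)$ and by \eqref{eq:varq},
\[
\|s(z)\|^2\le\sum_iH_{ii}\,y_i(z)^2=o(n),\qquad 0\le w^\top Qw\le2\sum_iH_{ii}w_i^2=o(n).
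\]
Since $\|e(z)\|=O(\sqrt n)$, we conclude that $\sigma_\hd^2=\sigma_\adj^2+o(1)$. Therefore Assumption~\ref{a4} holds and $\sigma_\hd/\sigma_\adj\to1$, so Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
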